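# Optimal Asynchronous Federated Optimization under Weak Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** An asynchronous federated server works with stale replies from devices that hold different data. We determine how many epochs it needs to reach an $\varepsilon$-stationary point of an $L$-smooth, $\mu$-weakly convex objective with initial gap $\Delta$ and staleness at most $K$. For $n$ devices with $L$-smooth, $\mu$-weakly convex losses and exact local gradients, the answer for small $\varepsilon$ is $\Theta\big((K+\sqrt n)\sqrt{L\mu}\,\Delta/\varepsilon^2\big)$. We also obtain the optimal rate for stochastic gradients, with or without regularity of the individual losses. The lower bounds hold for randomized algorithms with any number of local steps.

## 1 Introduction

In federated learning, a server trains one model on data that stay on many devices. Only a few devices can be contacted at a time, their data are not identically distributed, and their replies arrive late.

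Xie, Koyejo and Gupta [1] introduced FedAsync for this situation. Their main theorem concerns a smooth, weakly convex objective with bounded stochastic gradients and staleness at most $K$. For a fixed number of local steps, the best tuning of their bound gives a squared gradient norm of order $KT^{-1/3}$ after $T$ epochs. Later analyses of asynchronous SGD reach order $K/T+T^{-1/2}$ and allow finer measures of delay [2, 3]. Their non-convex bounds do not improve when the objective is close to convex.

Sequential methods exploit weak convexity in two ways. Proximal point methods reduce the problem to strongly convex subproblems [4–6]. They can be accelerated, but each subproblem costs at least one accurate gradient of the global objective. Recursive gradient estimators [7, 8] spread that cost over many steps, and Condat and Richtárik [9] showed that they also benefit from weak convexity. However, these methods take order $L\Delta/\varepsilon^2$ sequential steps, and staleness is paid at every step. The lower bound of Zhou and Gu [10] for individually smooth, weakly convex losses falls short of both approaches when $n\gg L/\mu$.

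We obtain both advantages at once. The server solves regularized problems by an accelerated method and carries a recursive gradient estimate only from one regularization center to the next. Our contributions are:

- Under the regularity assumed in [1], we prove a rate with leading terms $K\sqrt{L\mu}\,\Delta/T+\sqrt{\mu\Delta V/T}$, where $V$ is the gradient variance.
- When the individual losses are also smooth and weakly convex, we prove a faster rate. It improves on the better of the two approaches above by a factor as large as $n^{1/4}$.
- We prove matching lower bounds that allow local steps, device memory and arbitrary messages. For $K=1$, they close the gap left in [10].

**Table 1: Notation.**

| Notation | Description |
|---|---|
| $n$, $T$, $K$ | Number of devices, number of epochs, staleness bound |
| $H$ | Maximal number of gradient evaluations in a task |
| $L$, $\ell$ | Smoothness of the global objective and of the individual losses |
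| $\mu$ | Weak convexity parameter |
| $V$, $\Delta$ | Bounds on the gradient variance and on $F(0)-\inf F$ |
| $D_G(x,y)$ | $G(x)-G(y)-\langle\nabla G(y),x-y\rangle$ |
| $C$ | A universal constant that may change between occurrences |

## 2 Problem formulation

The objective is $F=\frac1n\sum_{i=1}^nF_i$ on $\mathbb R^d$, where $F_i(x)=\mathbb E_{z\sim\mathcal D^i}f(x;z)$ and $\nabla F_i(x)=\mathbb E_{z\sim\mathcal D^i}\nabla f(x;z)$. A sample $z$ may be a mini-batch. Training starts at $0$, and the goal is a model $\hat x$ with $\mathbb E\|\nabla F(\hat x)\|^2\le\varepsilon^2$.

In each epoch, the scheduler may trigger one task on a device of its choice. The reply to a task triggered in epoch $\tau$ is available by the start of epoch $\tau+K$, where $K\ge1$. Within this bound, delays are arbitrary and may depend on the device and its data. This covers a system that triggers a new task at each arrival and counts arrivals as epochs.

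A general algorithm may be randomized. Its devices may evaluate up to $H$ gradients per task at adaptively chosen points, keep memory, and exchange arbitrary messages with the server. Devices do not communicate with each other.

## 3 Methodology

We treat two settings, specified in Section 4. Setting A has stochastic gradients, and we put $N=\lceil V/\varepsilon^2\rceil$. Setting B has exact local gradients, and we put $N=n$.

**Worker.** On receiving a point $y$ or a pair $(y,c)$, the worker draws a fresh sample $z$. It returns $\nabla f(y;z)$ or $\nabla f(y;z)-\nabla f(c;z)$, respectively.

**Scheduler.** The call $\mathrm{Round}(b;\cdot)$ sends its message to $b$ independent, uniformly chosen devices in consecutive epochs and averages all their replies. It takes at most $b+K$ epochs. A *reference gradient* at $c$ is $\mathrm{Round}(N;c)$ in Setting A. In Setting B it is $\nabla F(c)$, obtained by contacting each device once.

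**Updater.** Let $G$ be $F$ plus a known quadratic. The call $\mathrm{Solve}(G,c,\lambda,M)$ sets
$$R=\lceil12\sqrt{L/\lambda}\rceil,\quad b=\lceil M/R\rceil,\quad \alpha=4/R,\quad\gamma=4/(\lambda R),\quad x_0=u_0=c.$$
For $k=0,\dots,R-1$, it computes
$$y_k=\alpha u_k+\alpha c+(1-2\alpha)x_k,\qquad u_{k+1}=u_k-\gamma g_k,\qquad x_{k+1}=y_k-\alpha\gamma g_k,$$
and it returns $\frac1R\sum_{k=1}^Rx_k$. Here $g_k$ is the gradient of the quadratic at $y_k$ plus an estimate of $\nabla F(y_k)$. The *plain* estimate is $\mathrm{Round}(b;y_k)$. The estimate *anchored at $v$* is $v+\mathrm{Round}(b;(y_k,c))$.

In Setting A, $\mathrm{Direct}(G,c,\lambda,M)$ means Solve with plain estimates. In Setting B, it means mini-batch Katyusha [11] started at $c$, as specified in Lemma 2.

**Algorithm 1 (Server).** Set $J=\lceil\mu\Delta/\varepsilon^2\rceil$, $I=\lceil\log_2(L/\mu)\rceil$ and $c_0=0$. If $N>\ell/\mu$, also set $P=\lceil\sqrt{N\mu/\ell}\rceil$.

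1. For $s=0,\dots,J-1$, let $G_s=F+\mu\|\cdot-c_s\|^2$.
   - If $N\le\ell/\mu$, set $c_{s+1}=\mathrm{Direct}(G_s,c_s,\mu,N)$.
   - If $N>\ell/\mu$, let $v_s$ be a reference gradient at $c_s$ when $P$ divides $s$, and otherwise let
   $$v_s=v_{s-1}+\mathrm{Round}\big(\lceil42P\ell/\mu\rceil;(c_s,c_{s-1})\big).$$
   Then set $c_{s+1}=\mathrm{Solve}(G_s,c_s,\mu,24\ell/\mu)$, with estimates anchored at $v_s$.
2. Draw $s$ uniformly from $\{0,\dots,J-1\}$. Set $w_0=c_s$ and $G^0=G_s$.
3. For $j=0,\dots,I$, let $\lambda_j=2^j\mu$. Obtain $w_{j+1}$ from $w_j$ by eight successive calls to $\mathrm{Direct}(G^j,\cdot,\lambda_j,(I+1)^2N)$, and set $G^{j+1}=G^j+\frac{\lambda_j}2\|\cdot-w_{j+1}\|^2$.
4. Output $\hat x=w_{I+1}$.

**Remark 1.** Mixing with the anchor $c$ is Katyusha's momentum [11], and the update of $v_s$ is the SARAH/SPIDER estimator [7, 8]. Step 3 is Allen-Zhu's recursive regularization [4], accelerated in [6, 12]. Recursive estimates have also been combined with local training [13]. The main new step in our upper bound is inequality (3), which bounds the estimator's error across a whole subproblem by that subproblem's optimality gap.

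## 4 Convergence analysis

**Definition 1 (Smoothness).** A function is $L$-smooth if its gradient is $L$-Lipschitz.

**Definition 2 (Weak convexity).** A function $h$ is $\mu$-weakly convex if $h+\frac\mu2\|\cdot\|^2$ is convex.

Throughout, $F$ is $L$-smooth and $\mu$-weakly convex, $0<\mu\le L\le\ell$, and $F(0)-\inf F\le\Delta$.

- **Setting A.** For all $x$, $\frac1n\sum_i\mathbb E_{z\sim\mathcal D^i}\|\nabla f(x;z)-\nabla F(x)\|^2\le V$, where $V>0$. If $\ell<\infty$, each $f(\cdot;z)$ is $\ell$-smooth and $\mu$-weakly convex. The value $\ell=\infty$ means that neither property is assumed.
- **Setting B.** Device $i$ evaluates $\nabla F_i$ exactly. Each $F_i$ is $\ell$-smooth and $\mu$-weakly convex, and $\ell\le nL$. Heterogeneity is unrestricted.

The bound $\|\nabla f\|^2\le V_1$ in [1] implies Setting A with $V=V_1$ and $\ell=\infty$. Define
$$T_\star=\frac{\Delta}{\varepsilon^2}\left(K\sqrt{L\mu}+\begin{cases}\min\left\{\dfrac{\mu V}{\varepsilon^2},\ \dfrac{\sqrt{\ell\mu V}}{\varepsilon}\right\}&\text{in Setting A,}\\[2mm]\sqrt{n\ell\mu}&\text{in Setting B}\end{cases}\right).$$
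The following two theorems are proved in the appendix.

**Theorem 1.** Let $\varepsilon^2\le\mu\Delta$. In either setting, Algorithm 1 with accuracy parameter $\varepsilon/C$ returns $\hat x$ with $\mathbb E\|\nabla F(\hat x)\|^2\le\varepsilon^2$ within
$$O\big(T_\star+N\log^3(2L/\mu)\big)$$
epochs.

**Theorem 2.** Fix $L,\ell,\mu,\Delta$, together with $V$ in Setting A or $n\ge2$ in Setting B. There is $\varepsilon_0>0$, independent of $K$ and $H$, such that the following holds for all $\varepsilon\le\varepsilon_0$. In Setting A, take any $n\ge V/\varepsilon^2$. Every algorithm that guarantees $\mathbb E\|\nabla F(\hat x)\|^2\le\varepsilon^2$ after $T$ epochs, for all dimensions, instances and admissible delays, has $T\ge T_\star/C$.

The additive term in Theorem 1 is at most $T_\star$ for small $\varepsilon$, uniformly in $K$. The minimax number of epochs is then $\Theta(T_\star)$, with universal constants.

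**Remark 2.** In Setting A, Theorem 1 gives
$$\mathbb E\|\nabla F(\hat x)\|^2=O\left(\frac{K\sqrt{L\mu}\,\Delta}{T}+\min\left\{\sqrt{\frac{\mu\Delta V}{T}},\ \Big(\frac{\ell\mu V\Delta^2}{T^2}\Big)^{1/3}\right\}+\frac{V\log^3(2L/\mu)}T\right)$$
whenever the right side is at most $\mu\Delta$. If $\mu\Delta<\varepsilon^2\le L\Delta$, as for convex objectives, the theorem applies after enlarging $\mu$ to $\varepsilon^2/\Delta$.

## 5 Discussion

Table 2 compares leading terms for $\ell=L$. We credit each sequential method with ideal mini-batching, charging $K$ epochs per sequential step and one epoch per sample.

**Table 2: Epochs in units of $\Delta/\varepsilon^2$.** Logarithms in earlier bounds are omitted.

| Result | Setting | Bound |
|---|---|---|
| Asynchronous mini-batching [3] | A | $KL+NL$ |
| SGD4 [4] | A | $KL+N\mu$ |
| SPIDER [8] | A, B | $(K+\sqrt N)L$ |
| PAGE under weak convexity [9] | B | $KL+\sqrt{nL\mu}$ |
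| Proximal point with an accelerated solver [5, 11] | B | $(K+\sqrt n)\sqrt{L\mu}+n\mu$ |
| Lower bound for linear-span methods [10] | B | $\min\{L,\sqrt{nL\mu}\}$ |
| **Theorems 1 and 2** | A | $K\sqrt{L\mu}+\min\{N\mu,\sqrt{NL\mu}\}$ |
| **Theorems 1 and 2** | B | $(K+\sqrt n)\sqrt{L\mu}$ |

For example, take $K=L/\mu=\sqrt n$ in Setting B. Each earlier upper bound is at least of order $n\mu$, while the optimal value is $n^{3/4}\mu$.

For $N\le\ell/\mu$, our upper bound combines known tools, and at $\mu=\ell$ it recovers the rate of [8]. The main new range for both theorems is $1\ll\ell/\mu\ll N$.

Theorem 1 concerns a new algorithm, not the FedAsync update. It also relies on the scheduler's choice of devices. Some participation requirement is necessary, since an algorithm cannot optimize the loss of a device it never hears from. Theorem 2 uses high dimension, and in Setting A it concerns bounded variance rather than the smaller class with bounded gradients.

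## 6 Conclusion

We determined the optimal epoch complexity of asynchronous federated optimization for smooth, weakly convex objectives at high accuracy. Staleness and device sampling contribute additively, and both costs shrink as the objective approaches convexity. Attaining these rates without knowing $\mu$ is a natural next question.

# Appendix

## A Proofs

### A.1 Proof of Theorem 1

Every subproblem in Algorithm 1 is $4L$-smooth and $\lambda$-strongly convex, where $\lambda\le2L$ is the parameter passed to the solver. Thus $\alpha\le1/2$ and $4L\alpha\gamma\le1$. A call to Solve takes $O(M+K\sqrt{L/\lambda})$ epochs.

**Lemma 1.** Let $G$ be $4L$-smooth and $\lambda$-strongly convex, with $\lambda\le2L$. Suppose that, given the past, $g_k$ has mean $\nabla G(y_k)$ and variance at most $D_G(c,y_k)/\gamma+\beta^2$. Then the output $c'$ of Solve satisfies
$$\mathbb E\,G(c')-\min G\le\tfrac34\big(G(c)-\min G\big)+\frac{2\beta^2}{\lambda R}.$$

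*Proof.* Let $x^*$ minimize $G$. Apply smoothness to $x_{k+1}$, expand $\|u_{k+1}-x^*\|^2$, and use $4L\alpha\gamma\le1$. Conditionally on the past,
$$\mathbb E\Big[G(x_{k+1})+\frac{\alpha}{2\gamma}\big(\|u_{k+1}-x^*\|^2-\|u_k-x^*\|^2\big)\Big]\le G(y_k)+\alpha\langle\nabla G(y_k),x^*-u_k\rangle+\alpha\gamma\operatorname{Var}(g_k).$$
We have
$$\alpha(x^*-u_k)=\alpha(x^*-y_k)+\alpha(c-y_k)+(1-2\alpha)(x_k-y_k).$$
Use convexity on the first and third terms, and the definition of $D_G(c,y_k)$ on the second. The divergence cancels against the variance bound, so the right side above is at most
$$\alpha G(x^*)+\alpha G(c)+(1-2\alpha)G(x_k)+\alpha\gamma\beta^2.$$
Let $\delta=G(c)-G(x^*)$. Summing over $k$ and using $\|c-x^*\|^2\le2\delta/\lambda$ gives
$$2\alpha\sum_{k=1}^R\mathbb E[G(x_k)-G(x^*)]\le\Big(1+\alpha R+\frac{\alpha}{\gamma\lambda}\Big)\delta+\alpha\gamma R\beta^2=6\delta+4\gamma\beta^2.$$
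Divide by $2\alpha R=8$ and apply Jensen's inequality. ∎

**Lemma 2.** The output $c'$ of Direct satisfies
$$\mathbb E\,G(c')-\min G\le\tfrac34\big(G(c)-\min G\big)+\frac{2N\varepsilon^2}{\lambda M}.$$
It takes $O(M+K\sqrt{L/\lambda})$ epochs in Setting A and $O(n+K\sqrt{L/\lambda}+\sqrt{n\ell/\lambda})$ epochs in Setting B.

*Proof.* In Setting A, apply Lemma 1 with $\beta^2=V/b$ and use $V\le N\varepsilon^2$.

In Setting B, we use the mini-batch theorem for Katyusha [11, Section 5]. It concerns an average of $n$ convex $\ell'$-smooth functions, itself $L'$-smooth, plus a $\lambda$-strongly convex regularizer. For any batch size $b\le n$, the expected gap shrinks by any prescribed constant factor in
$$O\Big(1+\frac bn\sqrt{L'/\lambda}+\sqrt{\ell'/(n\lambda)}\Big)$$
passes. Each pass uses one full gradient and $\lceil n/b\rceil$ mini-batches of gradient differences.

Apply this to the functions $F_i+\frac\mu2\|\cdot\|^2$, with $\ell'=2\ell$, $L'=2L$, and the remaining quadratic as regularizer. With $b=\min\{K,n\}$, a pass takes $O(n+K)$ epochs. The time bound follows, using $\ell\le nL$ when $K>n$. ∎

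Let $\delta_s=F(c_s)-\min G_s$. We first show that Step 1 achieves
$$\frac\mu J\sum_{s<J}\mathbb E\delta_s\le32\varepsilon^2.\tag{1}$$

**The case $N\le\ell/\mu$.** Since $F\le G_s$, Lemma 2 gives
$$\mathbb EF(c_{s+1})\le\mathbb EF(c_s)-\tfrac14\mathbb E\delta_s+2\varepsilon^2/\mu.$$
Telescoping proves (1). The $J$ calls take $O(T_\star)$ epochs.

**The case $N>\ell/\mu$.** Define
$$e_s=v_s-\nabla F(c_s),\qquad\tilde G_s=G_s+\langle e_s,\cdot-c_s\rangle,\qquad\tilde\delta_s=F(c_s)-\min\tilde G_s.$$
Each function $g(\cdot;z)=f(\cdot;z)+\mu\|\cdot-c_s\|^2$ is convex and $3\ell$-smooth. Averaging the co-coercivity inequality over the device and the sample gives
$$\mathbb E\|\nabla g(x;z)-\nabla g(y;z)\|^2\le6\ell D_{\tilde G_s}(x,y)\qquad\text{for all }x,y.\tag{2}$$
Gradient differences of $f$ and of $g$ have the same variance. Hence the anchored $g_k$ is unbiased for $\nabla\tilde G_s(y_k)$, with variance at most $6\ell D_{\tilde G_s}(c_s,y_k)/b$. Since $b\ge6\ell\gamma$, Lemma 1 applies to $\tilde G_s$ with $\beta=0$. Conditionally on $c_s$ and $v_s$,
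$$\mathbb E\tilde G_s(c_{s+1})-\min\tilde G_s\le\tfrac34\tilde\delta_s.$$

Apply (2) with $y$ equal to the minimizer of $\tilde G_s$, once for $x=c_s$ and once for $x=c_{s+1}$. For a fresh sample $z$, this yields
$$\mathbb E\|\nabla g(c_{s+1};z)-\nabla g(c_s;z)\|^2\le12\ell\big(1+\tfrac34\big)\mathbb E\tilde\delta_s=21\ell\,\mathbb E\tilde\delta_s.\tag{3}$$
Between reference gradients, the increments of $e_s$ are conditionally centered. Therefore
$$\mathbb E\|e_{s+1}\|^2\le\mathbb E\|e_s\|^2+\frac{\mu}{2P}\mathbb E\tilde\delta_s.$$
A reference gradient has mean squared error at most $\varepsilon^2$. Put $X=\sum_{s<J}\mathbb E\tilde\delta_s$ and $Y=\mu^{-1}\sum_{s<J}\mathbb E\|e_s\|^2$. Each increment affects at most $P$ indices, so
$$Y\le J\varepsilon^2/\mu+X/2.$$

Completing the square shows that $F\le\tilde G_s+\|e_s\|^2/(4\mu)$. Thus
$$\mathbb EF(c_{s+1})\le\mathbb EF(c_s)-\tfrac14\mathbb E\tilde\delta_s+\frac{\mathbb E\|e_s\|^2}{4\mu},$$
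and telescoping gives $X\le4\Delta+Y$. The two inequalities imply $X+Y\le12\Delta+4J\varepsilon^2/\mu$.

If $x^*$ minimizes $G_s$, then $\frac\mu2\|x^*-c_s\|^2\le\delta_s$, so
$$\tilde\delta_s\ge\delta_s-\langle e_s,x^*-c_s\rangle\ge\delta_s/2-\|e_s\|^2/\mu.$$
Hence $\sum_s\mathbb E\delta_s\le2(X+Y)$, which proves (1). The number of epochs is
$$O\Big(N+J\big(K\sqrt{L/\mu}+P\ell/\mu+N/P\big)\Big)=O(N+T_\star).$$

**From (1) to a small gradient.** Let $d_j=\mathbb E[G^j(w_{j+1})-\min G^j]$ for $j\ge0$. Let $d_{-1}=\mathbb E[G^0(w_0)-\min G^0]$, which is at most $32\varepsilon^2/\mu$ by (1).

For $j\ge1$ we have $G^j\ge G^{j-1}$, with equality at $w_j$. So for every $j\ge0$, the expected gap of $G^j$ at $w_j$ is at most $d_{j-1}$. Eight applications of Lemma 2 give
$$d_j\le\frac{d_{j-1}}8+\frac{8\varepsilon^2}{\lambda_j(I+1)^2},\qquad\text{hence}\qquad\lambda_jd_j\le C\varepsilon^2\big(4^{-j}+(I+1)^{-2}\big).$$
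Strong convexity and smoothness give
$$\lambda_j^2\,\mathbb E\|w_{j+1}-w_j\|^2\le4\lambda_j(d_j+d_{j-1}),\qquad\mathbb E\|\nabla G^I(\hat x)\|^2\le8\lambda_Id_I.$$
By the definition of $G^I$,
$$\nabla F(\hat x)=\nabla G^I(\hat x)-2\mu(\hat x-w_0)-\sum_{j<I}\lambda_j(\hat x-w_{j+1}).$$
Expanding each difference into consecutive steps gives
$$\|\nabla F(\hat x)\|\le\|\nabla G^I(\hat x)\|+2\sum_{j=0}^I\lambda_j\|w_{j+1}-w_j\|.$$
Minkowski's inequality now yields $\mathbb E\|\nabla F(\hat x)\|^2\le C\varepsilon^2$. By Lemma 2 and geometric summation, Step 3 takes $O(T_\star+(I+1)^3N)$ epochs. Rescaling $\varepsilon$ completes the proof. ∎

### A.2 Hiding coordinates

We build hard functions $\Psi_1,\dots,\Psi_n$ on $\mathbb R^D$, with average $\Psi$, and embed them in a larger space. Random rotation and radial truncation are standard tools [14, 15]. We prove the versions we need.

Assume that $\Psi$ is $L$-smooth and each $\Psi_i$ is $\ell$-smooth and $\mu$-weakly convex. Assume also that, for some finite $C_0$ depending on the construction,
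$$\|\nabla\Psi_i(y)\|\le C_0+\mu\|y\|,\qquad\langle\nabla\Psi(y),y\rangle\ge-C_0.\tag{4}$$

Fix a smooth, concave, nondecreasing function $\varpi\le2$ that is the identity on $[0,1]$ and constant on $[2,\infty)$. Put $\pi(x)=\varrho\,\varpi(\|x\|/\varrho)\,x/\|x\|$ and $\pi(0)=0$. Then $\|\pi\|\le2\varrho$. The Jacobian $\pi'$ has norm at most one and is $(C/\varrho)$-Lipschitz. For $U\in\mathbb R^{d\times D}$ with orthonormal columns, define
$$y(x)=U^\top\pi(x),\qquad F_i(x)=\Psi_i(y(x))+\tfrac\lambda2\|x\|^2.$$
Devices evaluate these gradients exactly.

**Lemma 3.** Given $g>0$, one can choose $\lambda,\varrho>0$, independently of $d$ and $U$, with the following properties.

1. The smoothness and weak convexity bounds grow by at most a universal factor.
2. The bounds on the initial gap and on $\|\nabla\Psi_i-\nabla\Psi\|$ are preserved.
3. If $\|\nabla\Psi(y(x))\|\ge g$, then $\|\nabla F(x)\|^2\ge g^2/2$.

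*Proof.* Take $\lambda\le\min\{\mu,g^2/(4C_0)\}$ and then $\varrho$ large. Composition with $\pi$ adds curvature of magnitude at most $(C/\varrho)(C_0+2\mu\varrho)=O(\mu)$, which proves the first claim. The second follows from $\|\pi'\|\le1$, $F(0)=\Psi(0)$ and $\inf F\ge\inf\Psi$.

If $\|x\|\le\varrho$, then (4) gives $\|\nabla F(x)\|^2\ge\|\nabla\Psi(y(x))\|^2-2\lambda C_0$. If $\|x\|>\varrho$, concavity gives $\pi'(x)x=\theta\pi(x)$ with $\theta\in[0,1]$. Hence $\langle\nabla F(x),x\rangle\ge\lambda\|x\|^2-C_0$, so $\|\nabla F(x)\|\ge\lambda\varrho-C_0/\varrho\ge g$. ∎

We simulate an algorithm by executing its tasks one at a time, while maintaining a growing set $\mathcal A$ of *revealed* coordinates. Call $y$ *quiet* if $|y_a|\le1/2$ for all $a\notin\mathcal A$.

Before a task on device $i$, a *revealing rule* enlarges $\mathcal A$ so that $\nabla\Psi_i(y)$ is supported in $\mathcal A$ for every quiet $y$. The rule depends only on the functions and the sequence of devices.

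**Lemma 4.** Fix a revealing rule, $T$, $H$ and $\varrho$. Let $d$ be large enough and let $U$ be uniformly random. With probability at least $3/4$, every query and the output $x$ have $y(x)$ quiet at the time they are made.

*Proof.* Condition on the algorithm's random seed and on the functions $\Psi_i$. There are at most $Q=HT+1$ points. Disclose the revealed columns of $U$, and disclose $U^\top x$ after each point $x$. Stop at the first point that is not quiet. Until then, the disclosed information determines every returned gradient.

Define orthonormal vectors $\xi_1,\xi_2,\dots$ as follows. When the $k$th point is chosen, let $E_k$ be the span of $\xi_1,\dots,\xi_{k-1}$ and the revealed columns. Choose a unit vector $\xi_k\perp E_k$, determined by the history, such that the point lies in $E_k+\mathbb R\xi_k$.

All earlier points lie in $E_k$. The history is therefore unchanged when $U$ is replaced by $OU$, for any orthogonal $O$ that fixes $E_k$ pointwise. So the conditional law of $U$ is invariant under these maps. It follows that
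$$\mathbb E\|U^\top\xi_k\|^2\le\frac{D}{d-D-Q}.$$
For large $d$, Markov's inequality makes $\vartheta^2=\sum_k\|U^\top\xi_k\|^2$ as small as we wish with probability at least $3/4$.

For any of the points $x$, write $\pi(x)=\xi+u$, with $\xi$ in the span of the $\xi_k$ and $u$ in the span of the columns revealed at that time. Projecting orthogonally to all columns of $U$ gives $\sqrt{1-\vartheta^2}\,\|\xi\|\le2\varrho$. For an unrevealed coordinate $a$,
$$|y_a(x)|\le\|U^\top\xi\|\le\frac{2\varrho\vartheta}{\sqrt{1-\vartheta^2}}\le\frac12$$
once $\vartheta$ is small. On this event, the run never stops early. ∎

In both constructions below, the devices are split into $B\le n$ classes whose sizes differ by at most one. A device $i$ in a class of size $n_j$ has weight $\theta_i=n/(Bn_j)\le2$.

We also use the function
$$\mathcal H_\kappa(u)=\max_{p\ge0,\ \|p\|\le\kappa}\big\{\langle p,u\rangle-\tfrac12\|p\|^2\big\}=\tfrac12\|u_+\|^2-\tfrac12(\|u_+\|-\kappa)_+^2.$$
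It is convex and $1$-smooth, with gradient $\min\{1,\kappa/\|u_+\|\}\,u_+$.

### A.3 The cost of sampling devices

This instance has $m$ stages, and passing a stage requires replies from a constant fraction of the classes. Gating the noise to the current stage follows an idea of [17]. Here the gate enters through a convex function, which keeps each device's negative curvature small relative to its smoothness.

Let $B\ge8$ and $1\le W\le\sqrt B$. The coordinates are $y_{kj}$, with $k\in[m]$ and $j\in[B]$. Fix three smooth nondecreasing functions:

- $\phi$ equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$.
- $\sigma$ is the identity on $(-\infty,2]$ and equals $3$ on $[4,\infty)$.
- $\omega\ge0$ has derivative $1$ on $[-2,2]$ and derivative $0$ outside $[-3,3]$.

With $s_0=1$, define
$$A_k=\frac1B\sum_j\phi(y_{kj}),\quad s_k=\phi(4A_k),\quad S_k=\sum_{l=k}^ms_l,\quad a_k=s_{k-1}e^{-S_k},\quad t_k=5Wa_k-1.$$
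Let $\nu_j\in\mathbb R^m$ have entries $(-1-y_{kj})_+$, and put
$$h_j=\frac1W\mathcal H_{15W}\big((t_k-y_{kj})_{k\in[m]}\big),\qquad\eta(t,y)=\frac{(t-\sigma(y))_+^2-(t-y)_+^2-(t-3)_+^2}{2W},$$
$$\Psi_0=\frac1B\sum_j\Big[\|\nu_j\|^2+\sum_k\eta(t_k,y_{kj})-\Lambda\sum_k\phi(8A_k)\,\omega(y_{kj})\Big].$$
The universal constant $\Lambda$ is chosen below. A device $i$ in class $j$ holds $\Psi_i=\Psi_0+\theta_ih_j$. Thus $\Psi=\Psi_0+\frac1B\sum_jh_j$.

**Lemma 5.**

1. $\Psi$ is $(CW/B)$-smooth. Each $\Psi_i$ is $(C/W)$-smooth and $(CW/B)$-weakly convex. Moreover, $\|\nabla\Psi_i-\nabla\Psi\|\le C$, and (4) holds.
2. $\Psi(0)-\inf\Psi\le Cm$.
3. If $A_m\le1/4$, then $\|\nabla\Psi(y)\|^2\ge1/(2B)$.
4. There is a revealing rule under which, after at most $mB/16$ tasks, every quiet point has $A_m\le1/8$.

*Proof.* **Bounds on the gates.** Since $S_{k-1}-S_k=s_{k-1}\le1$, comparison with the integrals of $e^{1-u}$ and $(1+u)e^{1-u}$ over $[0,\infty)$ gives
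$$\sum_ka_k\le3,\qquad\sum_ka_k(1+S_k)\le6.\tag{5}$$
Let dots denote derivatives along a unit direction $v$, and let $v_k$ be its block in stage $k$, with $v_0=0$. A nonnegative function with bounded second derivative satisfies $\phi'^2\le C\phi$. Therefore
$$|\dot s_k|\le C\sqrt{s_k/B}\,\|v_k\|,\quad|\ddot s_k|\le C\|v_k\|^2/B,\quad|\dot S_k|\le C\sqrt{S_k/B},\quad|\ddot S_k|\le C/B.$$
Differentiating $a_k$ gives
$$\dot a_k=e^{-S_k}\dot s_{k-1}-a_k\dot S_k,\qquad\ddot a_k=e^{-S_k}(\ddot s_{k-1}-2\dot s_{k-1}\dot S_k)+a_k(\dot S_k^2-\ddot S_k).$$
By (5) and Cauchy–Schwarz,
$$\sum_k|\dot a_k|\le\frac C{\sqrt B},\qquad\sum_k|\ddot a_k|\le\frac CB,\qquad\sum_k\Big|\frac{\partial a_k}{\partial y_{lj}}\Big|\le\frac CB.\tag{6}$$
The last bound uses $\sum_k|\partial a_k/\partial s_l|\le4$ and $|\partial s_l/\partial y_{lj}|\le C/B$.

Let $r_j$ have entries $r_{kj}=(t_k-y_{kj})_+$. By (5),
$$\|r_j\|\le15W+\|\nu_j\|.\tag{7}$$

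**Claim 1.** All gradients are locally Lipschitz, so it suffices to bound second derivatives almost everywhere along each line. The properties of $\mathcal H$ and (6) give
$$|\dot h_j|\le C,\qquad-\frac{CW}B\le\ddot h_j\le\frac{CW}B+\frac2W\sum_kv_{kj}^2.$$
For $-1\le t\le5W$, the derivative $\partial_t\eta$ is bounded by $C$ and is $(C/W)$-Lipschitz. The derivative $\partial_y\eta$ is $(C/W)$-Lipschitz in $t$ and $C$-Lipschitz in $y$. So the second derivative of $\sum_k\eta(t_k,y_{kj})$ has magnitude at most
$$C\sum_k\big(\dot t_k^2/W+|\ddot t_k|+v_{kj}^2\big)\le\frac{CW}B+C\sum_kv_{kj}^2.$$
Its average over $j$ is $O(W/B)$. The other terms of $\Psi_0$ are $O(1/B)$-smooth. Since $W/B\le1/W$, the curvature and heterogeneity bounds follow, as does the first part of (4).

The partial derivative $\partial\Psi/\partial y_{kj}$ is nonpositive when $y_{kj}<0$, zero when $y_{kj}>5W+4$, and uniformly bounded in between. This gives the second part of (4).

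**Claim 2.** By (7), $h_j\ge(\|r_j\|^2-\|\nu_j\|^2)/(2W)$. Since $\sigma\le3$, we also have $\sum_k\eta(t_k,y_{kj})\ge-\|r_j\|^2/(2W)$. Hence $\Psi\ge-C\Lambda m$. At the origin, $a_1=1$ and all other gates vanish, so
$$\Psi(0)=\frac{(5W-1)^2-(5W-4)^2}{2W}\le15.$$

**Claim 3.** Suppose that $\|\nabla\Psi\|^2<1/(2B)$. When $y_{kj}<-1$, every contribution to the partial derivative is nonpositive, and
$$\partial\Psi/\partial y_{kj}\le-2(-1-y_{kj})/B.\tag{8}$$
It follows that $\frac1B\sum_j\|\nu_j\|^2<1/8$.

Treat $t$ temporarily as an independent variable, and put $\zeta_j=\min\{1,15W/\|r_j\|\}$. Then
$$W\frac{\partial}{\partial t_k}\big[h_j+\eta(t_k,y_{kj})\big]=-(1-\zeta_j)r_{kj}+(t_k-\sigma(y_{kj}))_+-(t_k-3)_+.$$
By (7), the first term has magnitude at most $\|\nu_j\|$. The remaining difference lies in $[0,4+\|\nu_j\|]$. Thus $|\partial\Psi/\partial a_k|\le30$. By (6), the dependence through $t$ contributes at most $C_1/B$ to any partial derivative of $\Psi$, where $C_1$ is universal and independent of $\Lambda$. Choose $\Lambda=C_1+1$.

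Suppose first that some $A_k$ lies in $(1/4,1/2)$. At least $B/2$ coordinates of that stage are below $2$. For those in $[-2,2)$, the term containing $\Lambda$ contributes at most $-\Lambda/B$, and the other contributions not passing through $t$ are nonpositive. For those below $-2$, use (8). Each of these partial derivatives is therefore at most $-1/B$, a contradiction.

Otherwise, every $s_k$ is $0$ or $1$ and has zero gradient. Let $k-1$ be the last index with $s_{k-1}=1$. Since $s_m=0$, we have $k\le m$, $a_k=1$ and $A_k\le1/4$. At least $(3/4-1/8)B$ classes satisfy both $y_{kj}<2$ and $\|\nu_j\|\le1$. For them, $r_{kj}\ge2W$ and $\zeta_j\ge15/16$, so
$$\partial\Psi/\partial y_{kj}\le-\frac{\zeta_jr_{kj}}{WB}\le-\frac1B.$$
This is again a contradiction.

**Claim 4.** Call a stage complete when all its coordinates are revealed. Before a task in class $j$, reveal $(k,j)$, where $k$ is the first incomplete stage. If that stage now has more than $B/8$ revealed coordinates, complete it, and reveal $(k+1,j)$ if $k<m$.

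Every incomplete stage has at most $B/8$ revealed coordinates, so it has $A_k\le1/8$ at quiet points. Consequently, $\Psi_0$ has zero derivative in every unrevealed coordinate.

The function $h_j$ can have a nonzero derivative in an unrevealed coordinate only if that coordinate is $(k,j)$ with $a_k>0$. This requires $k=1$ or that stage $k-1$ is complete. In both cases $(k,j)$ has already been revealed, so the rule is valid.

Completing a stage takes more than $B/8$ single-coordinate revelations, and each task makes at most two. After $mB/16$ tasks, stage $m$ is therefore incomplete. ∎

### A.4 The cost of staleness

We use a chain with a weakly convex potential, in the spirit of [15, Part II], and split its links among devices as in [16]. Capping each class's gradient keeps the heterogeneity independent of the chain length.

Let $B\ge2$, $q\ge1$ and $m\ge\max\{2,q^{3/2}\}$ be integers. The coordinates are $y_1,\dots,y_m$, and $y_0=4q$ is a constant. Link $k$ joins nodes $k-1$ and $k$. It belongs to a class $o_k$, with $o_{k+1}\ne o_k$.

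Let $\chi$ equal $1$ on $(-\infty,-2q]\cup[2q,4q]$, $0$ on $[-q,q]$, and $-1$ on $[6q,\infty)$, with linear interpolation in between. Put $\Gamma(y)=-q^{-1}\int_0^y\chi$. A device $i$ in class $j$ holds
$$\Psi_i(y)=B\theta_i\,\mathcal H_{3\sqrt q}\big((y_{k-1}-y_k-1)_{k:\,o_k=j}\big)+\sum_{k=1}^m\Gamma(y_k).$$

The function $\Gamma$ is $q^{-2}$-smooth and at least $-3$. Hence $\Psi$ is $5$-smooth, each $\Psi_i$ is $9B$-smooth and $q^{-2}$-weakly convex, and
$$\|\nabla\Psi_i-\nabla\Psi\|^2\le CB^2q,\qquad\Psi(0)-\inf\Psi\le12q^{3/2}+3m\le15m.$$

Let $p_k\ge0$ be the component of $\nabla\mathcal H_{3\sqrt q}$ belonging to link $k$, and set $p_{m+1}=0$. The gradient $g=\nabla\Psi(y)$ has entries
$$g_k=p_{k+1}-p_k-\chi(y_k)/q.\tag{9}$$
Also, $p_k>0$ implies $y_{k-1}-y_k>1$. It follows that $\langle g,y\rangle\ge-12q^{3/2}-5m$. Since every $\Psi_i$ is Lipschitz, (4) holds.

**Lemma 6.** If $y_m\le1/2$, then $\|\nabla\Psi(y)\|>1/(8\sqrt q)$.

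*Proof.* Suppose that $\|g\|\le1/(8\sqrt q)$. Consider a maximal run of consecutive links with $p_k>0$, and let $\mathcal R$ be its set of nodes, excluding node $0$. Different runs have disjoint node sets. Along a run, $y$ drops by more than $1$ at each link.

On the suffix of $\mathcal R$ where $y\le5q$, we have $\chi\ge0$. On the complementary prefix, $\chi\le0$. That prefix is empty if the run starts at node $0$.

Summing (9) from a node $l$ of the suffix to the end of the run gives $-p_l-\sum|\chi|/q$. Summing from the start of the run to a node $l$ of the prefix gives $p_{l+1}+\sum|\chi|/q$. Therefore every link $k$ of the run satisfies $p_k\le\|g_{\mathcal R}\|_1$, and
$$\frac1q\sum_{l\in\mathcal R}|\chi(y_l)|\le\|g_{\mathcal R}\|_1.$$

At most $8q$ nodes of the run have values in $(-2q,6q)$, and all others have $|\chi|=1$. Thus $|\mathcal R|-8q\le\sqrt{q|\mathcal R|}/8$, which forces $|\mathcal R|<16q$. Hence
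$$p_k\le4\sqrt q\,\|g_{\mathcal R}\|\le\tfrac12,\qquad\|p\|^2\le256q^2\|g\|^2\le4q.$$
No cap is active, so $p_k=(y_{k-1}-y_k-1)_+$ and every drop is at most $3/2$.

Let $k\ge0$ be the last index with $y_k\ge4q$. Since $y_m\le1/2$, the next $q$ nodes exist, and their values lie in $[2q,4q)$. By (9), their gradient entries sum to $p_{k+q+1}-p_{k+1}-1\le-1/2$. This contradicts $\sqrt q\,\|g\|\le1/8$. ∎

The revealing rule keeps $\mathcal A=\{1,\dots,k\}$, starting with $k=0$. It reveals node $k+1$ when a task is executed in class $o_{k+1}$. At a quiet point, links beyond $k+1$ are inactive, and $\chi$ vanishes on unrevealed nodes. Consecutive links have different owners, so the rule is valid.

**Lemma 7.** Consider the simulation in Lemma 4.

1. If $B=2$ and every delay equals $K$, the tasks can be executed in an order that reveals at most $\lceil T/K\rceil$ nodes.
2. Let $B=n$ and $o_0=1$, and draw each $o_{k+1}$ uniformly from the classes other than $o_k$. If $T\le nm/32$, node $m$ is revealed with probability at most $1/4$.

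*Proof.* For the first claim, group the epochs into blocks of length $K$. The server's messages in a block depend only on replies from earlier blocks. Execute first all tasks in the class that does not own the next link, and then those in the other class. Preserve the order on each device. This changes no reply and reveals at most one node per block.

For the second claim, gradients at quiet points depend only on the owners of revealed links. Given the history, the next owner is therefore uniform among the eligible devices not yet tried. So each link is found within $n/16$ tasks of the previous one with probability at most $(n/16)/(n-1)\le1/8$.

Finding all $m$ links within $nm/32$ tasks requires this to happen for at least $m/2$ links. Markov's inequality bounds that probability by $1/4$. ∎

### A.5 Proof of Theorem 2

Embed each instance using Lemma 3. Then replace $F_i(x)$ by
$$(\kappa_2/\kappa_1)\,F_i(\kappa_1x/\sqrt{\kappa_2}).$$
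This multiplies curvatures by $\kappa_1$, squared gradient norms by $\kappa_2$, and the initial gap by $\kappa_2/\kappa_1$.

In each case below, suppose that $T$ is below the stated bound. Lemmas 3–7 show that the output has squared gradient norm at least $4\varepsilon^2$ with probability at least $1/2$, once the constant in $\kappa_2$ is large enough. Averaging over the random construction then gives a fixed instance on which the algorithm fails.

**Staleness.** Use the chain with
$$B=2,\qquad q=\lceil\sqrt{L/\mu}\rceil,\qquad\kappa_1=L/C,\qquad\kappa_2=Cq\varepsilon^2.$$
Every device is $L$-smooth and $\mu$-weakly convex. The variance is $O(q^2\varepsilon^2)$, which is at most $V$ for small $\varepsilon$. The gap bound permits $m=\lfloor L\Delta/(Cq\varepsilon^2)\rfloor$. Lemma 7(1) gives
$$T>K(m-1)=\Omega\big(K\sqrt{L\mu}\,\Delta/\varepsilon^2\big).\tag{10}$$

**Sampling.** Use Lemma 5 with
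$$W=\max\{1,\sqrt{B\mu/\ell}\},\qquad\kappa_1=\mu B/(CW),\qquad\kappa_2=CB\varepsilon^2.$$
The global objective is $\mu$-smooth, and hence $L$-smooth. Every device is $\mu$-weakly convex, with smoothness at most $\mu B/W^2\le\ell$. The variance is $O(B\varepsilon^2)$, and the gap bound permits $m=\lfloor\mu\Delta/(CW\varepsilon^2)\rfloor$. Thus
$$T>\frac{mB}{16}=\Omega\Big(\min\{\mu B,\sqrt{B\ell\mu}\}\,\Delta/\varepsilon^2\Big).$$
Taking $B=\lfloor V/(C\varepsilon^2)\rfloor$ gives the second term of $T_\star$ in Setting A. Taking $B=n$ gives it in Setting B when $n\ge8$ and $\ell\le n\mu$.

**The remaining cases of Setting B.** If $n<8$, then (10) suffices, because $\ell\le nL$. If $\ell>n\mu$, use the chain with
$$B=n,\qquad q=\lceil\sqrt{\ell/(n\mu)}\rceil,\qquad\kappa_1=\ell/(Cn),\qquad\kappa_2=Cq\varepsilon^2.$$
The devices are $\ell$-smooth and $\mu$-weakly convex, and their average has smoothness at most $\ell/n\le L$. With $m=\lfloor\ell\Delta/(Cnq\varepsilon^2)\rfloor$, Lemma 7(2) gives
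$$T>nm/32=\Omega\big(\sqrt{n\ell\mu}\,\Delta/\varepsilon^2\big).$$

All size requirements on $m$ and $B$ hold for small $\varepsilon$. In particular, $W=O(1/\varepsilon)$ in Setting A, so $m\to\infty$ there as well. None of these requirements involves $K$ or $H$. Taking the larger of the staleness bound and the sampling bound proves $T\ge T_\star/C$. ∎
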